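# Funnel control of linear non-minimum phase systems without a model of the internal dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking within a prescribed funnel for square linear systems of known strict relative degree whose internal dynamics may be unstable and are unknown. The reference is known in advance. Besides the output and its derivatives below the relative degree, the controller measures the output of a minimal subsystem of the internal dynamics which contains all zeros in the open right half-plane. Only the order of this subsystem and a bound on its spectral radius are known. Under stabilizability and detectability conditions, a single controller keeps the error in the funnel, with bounded state and input, whenever some open-loop input does so for the undisturbed system with a prescribed, arbitrarily small margin. Matched disturbances and disturbances of the remaining stable modes may have any bound. Sufficiently small disturbances of the other modes and of the additional sensor are tolerated as well. We also show that the sensor must detect every zero in the open right half-plane, and that controllers which are locally bounded at the initial data need the spectral bound.

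## 1. Introduction

Funnel control, introduced in [14] and surveyed in [5], confines the tracking error to a prescribed region using only structural information about the plant. The standard results [4, 7] require stable internal dynamics. If these are unstable, the output must also serve as a constrained control for the internal state, and the available methods use a model for this purpose. Examples are stable inversion [8] and the stabilization of constrained linear systems on their recoverable region [20].

The closest work is that of Berger [2]. He constructs an auxiliary output which absorbs the unstable internal dynamics and applies funnel control to it. He proves boundedness of the closed loop [2, Thm. 3.3] and an estimate for the original error [2, Thm. 4.5]. The design needs the exact matrices of the unstable block and a measurement of its entire state. It also needs a rank condition (A1), a non-resonance condition (A2), and the condition (A3) that this block is undisturbed. The conclusion of [2] points out the need for a model, the additional measurements and the restricted disturbance class. The later applications to multibody systems [3, 6] are model-based too. Zero dynamics are analyzed from data in [18], but we know of no funnel controller for unknown, exponentially unstable internal dynamics.

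We construct such a controller. Theorem 3.6 improves the result of [2] in four respects.

- No system matrix is known. An order and a spectral bound replace the model.
- Any observable output of the unstable block may replace its state. The sensor matrix is unknown, and zeros on the imaginary axis which are detectable from the output need no sensor.
- Conditions (A1) and (A2) give way to controllability and open-loop solvability with a margin $\varepsilon$. The funnel is prescribed directly for the original error.
- The unstable block and its sensor may be subject to small disturbances.

The price is complexity. Ours is an existence result, and the controller is much more involved than that of [2]. As in [2], the whole reference must be known in advance.

Several ingredients are adapted from earlier work. The inner loop is a recursion of the type used in [1, 7], with a matrix version of the gain search in [4, 16]. Short estimation phases followed by control phases appear in [17], and switching through a list of candidates goes back to [9, 16]. Modes on the imaginary axis lead to a bounded-input problem, solved for known systems in [21] and studied for unknown non-expansive stochastic systems in [19]. We treat it using data-consistent models, cf. [11], and a volume argument modelled on [10].

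We write $\mathbb C_\pm$ for the open half-planes, $\sigma(\cdot)$ for the spectrum, and $\|\cdot\|$ for the Euclidean and the induced norm. The space $\mathcal W^{1,\infty}$ consists of the bounded Lipschitz functions.

### 1.1. System class

Consider
$$\dot x=Ax+Bu+d,\qquad y=Cx,\qquad x(0)=x^0,$$
with $u(t),y(t)\in\mathbb R^m$, $d\in\mathcal L^\infty$ and strict relative degree $r$. That is, $CA^kB=0$ and $CA^kd=0$ for $0\le k\le r-2$, and $\Gamma=CA^{r-1}B$ is invertible. In Byrnes–Isidori coordinates, see [13, Lem. 3.5] and [2, 12], the system reads
$$
\begin{aligned}
y^{(r)}&=\sum_{i=1}^rR_iy^{(i-1)}+S\eta+\Gamma u+d_r,\\
\dot\eta&=Q_\eta\eta+P_\eta y+d_\eta,\qquad h=H_\eta\eta+d_h .
\end{aligned}\tag{1}
$$
Here we have added a sensor $h(t)\in\mathbb R^{m_h}$ with noise $d_h\in\mathcal L^\infty$. The eigenvalues of $Q_\eta$ are the zeros of the system.

### 1.2. Control objective

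Let a reference $y_{\rm ref}:\mathbb R_{\ge0}\to\mathbb R^m$ and a funnel radius $\psi:\mathbb R_{\ge0}\to(0,\infty)$ be given, both bounded and continuous. In the notation of [2], $\psi=1/\varphi$. We seek a causal feedback from $y,\dots,y^{(r-1)},h$ under which $x$ and $u$ are bounded and the error $e=y-y_{\rm ref}$ satisfies $\|e(t)\|<\psi(t)$ for all $t\ge0$.

### 1.3. Organization of the paper

Section 2 states the assumptions and compares them with those of [2]. Section 3 contains the controller and the main theorem. Section 4 shows that the sensor and the spectral bound are needed. An example follows in Section 5, and Section 6 concludes.

## 2. Trackability assumptions

Fix $q\in\mathbb N_0$, $\Lambda>0$ and $\varepsilon\in(0,1]$.

**(B1)** In suitable coordinates $\eta=(\eta_s,\eta_c,\zeta)$, with $\zeta(t)\in\mathbb R^q$ and $S=[S_s,S_c,S_\zeta]$, we have
$$
\begin{aligned}
\dot\eta_s&=Q_s\eta_s+E_s\zeta+P_sy+d_s, &&\sigma(Q_s)\subseteq\mathbb C_-,\\
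\dot\eta_c&=Q_c\eta_c+E_c\zeta+P_cy+d_c, &&\sigma(Q_c)\subseteq{\rm i}\mathbb R,\\
\dot\zeta&=Q\zeta+Py+d_\zeta, &&h=H\zeta+d_h .
\end{aligned}\tag{2}
$$
The pairs $(H,Q)$ and $(S_c,Q_c)$ are observable, and the pair
$$\mathbf Q=\begin{bmatrix}Q_c&E_c\\0&Q\end{bmatrix},\qquad \mathbf P=\begin{bmatrix}P_c\\P\end{bmatrix}$$
is controllable.

**(B2)** The spectral radius of $Q$ is at most $\Lambda$.

**(B3)** For $d=0$ there is a bounded input for which the solution starting at $x^0$ is bounded and its output $y^*$ satisfies $\|y^*(t)-y_{\rm ref}(t)\|\le\psi(t)-\varepsilon$ for all $t\ge0$.

Blocks in (2) may be void, in which case the corresponding parts of the construction are omitted. The controller will depend only on
$$m,\ r,\ m_h,\ q,\ \Lambda,\ \varepsilon,\ \psi,\ y_{\rm ref}.\tag{3}$$
In particular, it does not know the input in (B3).

**Remark 2.1.** (i) Let $(A,B,C)$ be stabilizable and detectable, and let $\zeta$ be the spectral component of $\eta$ belonging to $\mathbb C_+$. By the Hautus test, (B1) holds for every $H$ with $(H,Q)$ observable. If $m=1$, then $Q$ is cyclic, so almost every scalar sensor $H\zeta$ is sufficient.

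(ii) Condition (B3) is necessary for any controller to achieve the objective at distance $\varepsilon$ from the funnel boundary. It does not follow from $\|e(0)\|<\psi(0)$. For instance, if $\dot\zeta=\zeta+y$ and $\zeta(0)=2$, then $\zeta$ is unbounded whenever $|y|\le1$. A restriction of this kind therefore also applies to the choice of funnels discussed after [2, Thm. 4.5].

(iii) Assume the hypotheses of [2, Thm. 3.3], with a continuous reference. In the notation used there, (B1) holds with $\eta_s=\eta_1$, $\zeta=\eta_2$, $h=y_{\rm new}$ and $\eta_c$ void. The undisturbed closed-loop trajectory of [2] verifies (B3) for every $\psi\ge\Psi+\varepsilon$, where $\Psi$ is the bound in [2, Thm. 4.5]. Theorem 3.6 thus covers that setting and recovers its bound up to an arbitrarily small $\varepsilon$.

## 3. Controller design and feasibility

An inner loop makes $y$ follow a command $g$. The command first excites the system for a short time and then follows a plan computed from an estimated model. A small additional signal takes care of $\eta_c$.

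### 3.1. The inner loop

Let $U(1),U(2),\dots$ be dense in the unit ball of $\mathbb R^{m\times m}$, and extend $U$ to $[1,\infty)$ by linear interpolation. Given a command $g$ with $g(0)=y(0)$ and a width $\rho(t)>0$, put $\alpha_0=g$, $b_0=\rho$ and, for $i=0,\dots,r-1$,
$$
\boxed{\;e_i=\frac{y^{(i)}-\alpha_i}{b_i},\quad k_i=\frac1{1-\|e_i\|^2},\quad \alpha_{i+1}=-k_ie_i,\quad u=U(k_{r-1})\,\alpha_r.\;}\tag{4}
$$
For $i\ge1$ the widths are the constants $b_i=1+\|y^{(i)}(0)-\alpha_i(0)\|$. Solutions are understood in the sense of Carathéodory, on the set where all $\|e_i\|<1$.

**Lemma 3.1.** *Consider a solution of (1), (4) on $[0,\omega)$, where $\omega\le\infty$. If $g,\rho\in\mathcal W^{1,\infty}$ and $1/\rho$ and $\eta$ are bounded on this interval, then so are $y,\dots,y^{(r-1)}$, $k_0,\dots,k_{r-1}$ and $u$.*

*Proof.* Suppose that $\alpha_i$ and $\dot\alpha_i$ are bounded, as is the case for $i=0$. Then $y^{(i)}$ is bounded. If $i\le r-2$, then
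$$b_i\dot e_i=-k_ie_i+f_i,\qquad f_i=b_{i+1}e_{i+1}-\dot\alpha_i-\dot b_ie_i,$$
with $f_i$ bounded. Since $k_i\|e_i\|^2=k_i-1$, the norm $\|e_i\|$ decreases whenever $k_i>1+\|f_i\|_\infty$. Hence $k_i$, $\dot e_i$, $\alpha_{i+1}$ and $\dot\alpha_{i+1}$ are bounded.

By induction we arrive at $i=r-1$, where (1) gives $b_i\dot e_i=-k_i\Gamma U(k_i)e_i+f_i$ with $f_i$ bounded. The matrix $\Gamma^\top/\|\Gamma\|$ is a limit point of $U$. So there are $c>0$ and open intervals, arbitrarily far to the right, on which the symmetric part of $\Gamma U(\cdot)$ is at least $cI$. While $k_i$ lies in such an interval,
$$b_ie_i^\top\dot e_i\le-c(k_i-1)+\|f_i\|_\infty .$$
Thus $k_i$ cannot cross a sufficiently distant one, and $k_{r-1}$ and $u$ are bounded. ∎

### 3.2. Probing and estimation

Probing may move an unstable mode to a state from which it cannot be recovered within the funnel. The next lemma yields a probing time that is harmless for all systems satisfying (B2) and (B3).

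**Lemma 3.2.** *There is $c_\Lambda>0$, depending only on $q$ and $\Lambda$, with the following property. For every $Q$ satisfying (B2) there is a smooth function $\phi:[0,1]\times[1,2]\to[-c_\Lambda,c_\Lambda]$ with $\phi(s,1)=\phi(s,2)=0$ and*
$$e^{-Qs}=\int_1^2\phi(s,t)e^{-Qt}\,dt,\qquad s\in[0,1].$$

*Proof.* Let $f=(f_0,\dots,f_{q-1})^\top$ be the fundamental system of the scalar equation $\det(\frac d{dt}I+Q)f_i=0$ whose Wronskian matrix at $0$ is $I$. By the Cayley–Hamilton theorem, $e^{-Qt}=\sum_if_i(t)(-Q)^i$. The matrix $W_0=\int_1^2(t-1)(2-t)f(t)f(t)^\top dt$ is positive definite, and
$$\phi(s,t)=(t-1)(2-t)\,f(t)^\top W_0^{-1}f(s)$$
satisfies $\int_1^2\phi(s,t)f(t)\,dt=f(s)$. This proves the identity. The function $\phi$ depends continuously on the characteristic polynomial of $Q$, which ranges over a compact set. ∎

Choose $\delta\in(0,\frac12]$ such that $8c_\Lambda\delta\|\psi\|_\infty\le\varepsilon$ and
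$$\|y_{\rm ref}(t)-y_{\rm ref}(0)\|+|\psi(t)-\psi(0)|\le\varepsilon/4\quad\text{on }[0,2\delta].$$
With $y^0=Cx^0$, condition (B3) then gives
$$\|y^0-y_{\rm ref}(t)\|\le\psi(t)-3\varepsilon/4\quad\text{on }[0,2\delta].\tag{5}$$

Let $\pi\in\mathcal C_c^\infty((0,\delta)\to\mathbb R^m)$ have nonzero components with disjoint supports, and let $\|\pi\|_\infty\le\varepsilon/4$. The derivatives $\pi_l^{(i)}$, $1\le l\le m$, $1\le i\le2q+1$, are linearly independent, so they admit a dual family of test functions. The pairings of the distributions $y_l^{(i)}$ with this family depend continuously on $y\in\mathcal L^\infty$ and do not change when a constant is added to $y$. Hence there is $\bar\rho\in(0,\varepsilon/8]$, independent of $y^0$, such that the $y_l^{(i)}$ are linearly independent for every $y$ in
$$\mathcal B=\{y\in\mathcal L^\infty(0,\delta):\|y-y^0-\pi\|_\infty\le\bar\rho\}.$$
In particular, no $y\in\mathcal B$ satisfies a nontrivial equation $\sum_{i=0}^{2q}c_i^\top y^{(i)}=0$. The output $h'$ of a system $(A',B',C')$ with input $y$ obeys $\det(\frac d{dt}I-A')h'=C'\operatorname{adj}(\frac d{dt}I-A')B'y$. We conclude:

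**(E)** If a system of order at most $2q$, with an input in $\mathcal B$ and any initial state, has zero output on $[0,\delta]$, then its transfer function is zero.

By (5), every $y\in\mathcal B$ satisfies $\|y-y_{\rm ref}\|\le\psi-\varepsilon/4$ on $[0,\delta]$.

**Lemma 3.3.** *Assume (B1)–(B3). Every $y\in\mathcal B$ can be continued on $[\delta,\infty)$ by some $\bar y\in\mathcal W^{1,\infty}$ with $\bar y(\delta)=y^0$ and $\|\bar y-y_{\rm ref}\|\le\psi-\varepsilon/2$, such that the corresponding undisturbed solution $\zeta$ is bounded by a constant independent of $y$.*

*Proof.* Let $y^*\in\mathcal W^{1,\infty}$ and $\zeta^*$ belong to the trajectory in (B3). Let $y^\circ$ equal $y$ on $[0,\delta)$, equal $(2-t/\delta)y^0+(t/\delta-1)y^*(t)$ on $[\delta,2\delta]$, and equal $y^*$ afterwards. To obtain $\bar y$, add to $y^\circ$ on $[1,2]$ the correction
$$-\int_0^{2\delta}\phi(s,t)\big(y^\circ(s)-y^*(s)\big)\,ds .$$
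It vanishes at $t=1$ and $t=2$, and its norm is at most $4c_\Lambda\delta\|\psi\|_\infty\le\varepsilon/2$. Together with (5) this gives the funnel bound. By Lemma 3.2 and variation of constants, $\zeta(2)=\zeta^*(2)$, and so $\zeta=\zeta^*$ on $[2,\infty)$. On $[0,2]$ the input of the $\zeta$-equation is uniformly bounded. ∎

For the estimator we normalize the coordinates. Let $\mathcal O$ have the block rows $H,HQ,\dots,HQ^{q-1}$. Let $\mathcal N$ be the set of pairs $(Q,H)$ satisfying (B2) and $\mathcal O^\top\mathcal O=I$. This set is closed. It is also bounded, because $\|H\|\le1$ and $\mathcal OQ=\mathcal C\mathcal O$ for a block companion matrix $\mathcal C$ with bounded entries. By observability we may assume that the true pair lies in $\mathcal N$.

A *model* is a tuple $\vartheta=(Q,H,P,\zeta^0)\in\mathcal N\times\mathbb R^{q\times m}\times\mathbb R^q$, with output
$$h_\vartheta[y](t)=He^{Qt}\zeta^0+\int_0^tHe^{Q(t-s)}Py(s)\,ds .$$
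From now on $\vartheta$ denotes the true model. The estimate $\hat\vartheta=(\hat Q,\hat H,\hat P,\hat\zeta^0)$ is a model minimizing $\|h-h_{\hat\vartheta}[y]\|_{\mathcal L^2(0,\delta)}$.

**Lemma 3.4.** *Assume (B1) and (B2), and let $y\in\mathcal B$ and $\|(d_\zeta,d_h)\|_\infty\le\mu$. Then a minimizer exists. Up to an orthogonal change of its coordinates, every minimizer tends to $\vartheta$ as $\mu\to0$, uniformly in $y$ and in the disturbances.*

*Proof.* The set $\mathcal B$ is weak\* sequentially compact, and $(\vartheta',y)\mapsto h_{\vartheta'}[y]\in\mathcal L^2$ is sequentially continuous for this topology. If $h_{\vartheta'}[y]=0$, then (E) and observability give first $P'=0$ and then $\zeta'^0=0$. By compactness and linearity in $(P',\zeta'^0)$, there is $c>0$ with
$$\|h_{\vartheta'}[y]\|_{\mathcal L^2}\ge c\,(\|P'\|+\|\zeta'^0\|)$$
for all models and all $y\in\mathcal B$. So minimizers exist and remain bounded as $\mu\to0$.

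Take any sequence of data with $\mu\to0$. Along a subsequence, the inputs converge to some $y\in\mathcal B$ and the minimizers to some $\vartheta'$. The residual of $\vartheta$ is $O(\mu)$, so $h_{\vartheta'}[y]=h_\vartheta[y]$. By (E), applied to the difference of the two systems, their transfer functions agree. Since $\vartheta$ is minimal and the orders are equal, the realizations are similar. The normalization makes the similarity orthogonal, and by observability it matches the initial states. ∎

### 3.3. Unmeasured modes on the imaginary axis

The state $\eta_c$ can be seen only through the first equation of (1), where the unknown $d_r$ masks it. We first solve a discrete-time problem. Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$, and let $\mathcal F_n$ be the set of $F\in\mathbb R^{n\times n}$ with $\|F\|\le3$ and spectral radius at most $1$.

**Lemma 3.5.** **(a)** *For each $n\in\mathbb N$ there are $\gamma_n,C,p>0$ and a causal rule $(w_0,\dots,w_k)\mapsto c_k\in\mathbb B$ with the following property. If, for some $F\in\mathcal F_n$,*
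$$\|w_{i+1}-Fw_i-c_i\|\le\gamma_n\quad\text{for all }i<k,$$
*then $\|w_k\|\le C(1+\|w_0\|)^p$.*

A *sampler* is a tuple $(n,\tau,G,V)$ with $n,\tau\in\mathbb N$, $G\in\mathbb Q[s]^{n\times m}$ and $V\in\mathbb Q[s]^{m\times n}$, where $V(0)=V(1)=0$ and $\|V\|\le1$ on $[0,1]$. Started at time $s_0$, it uses the rule in (a) to convert a continuous signal $z$ into a Lipschitz signal $v$ with $\|v\|\le1$:
$$w_k=\int_0^1G(s)z(s_0+k\tau-s)\,ds,\qquad v(s_0+k\tau+s)=V(s/\tau)c_k,\quad 0\le s\le\tau .$$
There are countably many samplers.

**(b)** *Let $(Q_c,B_c,C_c)$ be controllable and observable, with $m$ inputs, $m$ outputs and $\sigma(Q_c)\subseteq{\rm i}\mathbb R$. There is $\mu_0>0$ such that for every $D'>0$ there are a sampler and constants $C,p$ with the following property. Suppose that*
$$\dot\xi=Q_c\xi+B_cv+f,\qquad\|f\|\le\mu_0,\qquad\|z-C_c\xi\|\le D'$$
*on an interval $[s_0-1,s_1]$, where $v$ vanishes before $s_0$ and is generated by the sampler afterwards. Then*
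$$\|z(t)\|\le C\Big(1+\max_{[s_0-1,s_0]}\|z\|\Big)^p\quad\text{on }[s_0,s_1].$$

*Proof of (a). Step 1: Reachable sets.* For $F\in\mathcal F_n$ put $\mathcal R_L=\sum_{k=0}^{L-1}F^k\mathbb B$. These sets are convex, symmetric and increasing in $L$. The Cayley–Hamilton theorem for $F^l$ gives
$$F^{nl}=\sum_{i=1}^na_{i,l}F^{(n-i)l},\qquad|a_{i,l}|\le\binom ni.\tag{6}$$
For $j\ge n$ it follows that $\mathcal R_{(j+1)l}=\mathcal R_{jl}+F^{jl}\mathcal R_l\subseteq2^n\mathcal R_{jl}$. With $\kappa=2^{n^2}$ we obtain
$$\mathcal R_{2L}\subseteq\kappa\mathcal R_L\quad\text{whenever $n$ divides }L.\tag{7}$$

Next let $L=2nl_0$ and $0\le k\le l_0$. For $l=l_0+1,\dots,2l_0$, identity (6) gives $F^{L+k}=\sum_ia_{i,l}F^{L+k-il}$. All exponents on the right lie in $[0,L-1]$, and for fixed $i$ they differ for different $l$. Averaging over $l$ yields
$$F^{L+k}\mathbb B\subseteq\frac{n2^{n+1}}L\,\mathcal R_L.\tag{8}$$

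*Step 2: The rule.* Put $C_1=1+n2^{n+4}$, $C_2=2C_1^{n^2}$ and $\gamma=\gamma_n=(4nC_2\kappa^2)^{-1}$. The rule works in *runs*. At the beginning of a run, time is reset to $0$ and earlier data are discarded. A run consists of *attempts*, the first of which starts at time $0$. An attempt starting at time $t$ proceeds as follows.

1. Choose $\hat F\in\mathcal F_n$ with $\|w_{i+1}-\hat Fw_i-c_i\|\le\gamma$ for $0\le i<t$. If there is none, put $c_k=0$ from then on.
2. Let $\theta=1+\|w_0\|+2t$, and let $L$ be the least number of the form $n2^i$ with $L\ge n2^{n+1}\theta$.
3. Execute blocks of lengths $L,L/2,\dots,n$. In each block, apply inputs in $\mathbb B$ which steer $w^+=\hat Fw+c$ from the value measured at the start of the block to $0$.
4. As soon as $\|w_{k+1}-\hat Fw_k-c_k\|>\kappa^{-2}$, abort and start a new attempt at time $k+1$. If all blocks are completed without an abort, start a new run.

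We check that the inputs in item 3 exist, forming the sets $\mathcal R_L$ with $\hat F$. Since $w_t\in\hat F^tw_0+2\mathcal R_t$ and $t\le L/(2n)$, inclusion (8) gives $\hat F^Lw_t\in\mathcal R_L$. This settles the first block. After a completed block of length $L'$ the current value $w$ lies in $\kappa^{-2}\mathcal R_{L'}$. If $L'\ge2n$, then by (7)
$$\hat F^{L'/2}w\in\kappa^{-2}\mathcal R_{2L'}\subseteq\mathcal R_{L'/2},$$
which settles the next block. If $L'=n$, then $\|w\|\le3^n$. Hence it suffices to bound a single run polynomially in its initial value.

*Step 3: Counting attempts.* Let the attempts of a run start at $0=t_0<t_1<\cdots$, with values $\theta_j$ and models $\hat F_j$. Attempt $j$ lasts at most $2L\le n2^{n+3}\theta_j$ steps, so $\theta_{j+1}\le C_1\theta_j$. Below, $C$ denotes constants depending only on $n$. The Schur form gives $\|F^k\|\le C(1+k)^{n-1}$, and therefore
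$$\|w_i\|\le C(1+\|w_0\|+2i)^n.\tag{9}$$

Let $\mathcal D_j$ consist of the vectors $w_i$ with $i<t_j$ and the unit coordinate vectors multiplied by $\gamma/3$. Then $\|(F-\hat F_j)b\|\le2\gamma$ for all $b\in\mathcal D_j$. Let $\Delta_j$ be the largest absolute determinant of $n$ vectors from $\mathcal D_j$.

If attempt $j$ is aborted at step $k$, then
$$\|(F-\hat F_j)w_k\|>\kappa^{-2}-\gamma\ge2nC_2\gamma .$$
In a basis attaining $\Delta_j$, some coordinate of $w_k$ therefore has modulus greater than $C_2$. Replacing the corresponding basis vector by $w_k\in\mathcal D_{j+1}$ shows that $\Delta_{j+1}\ge C_2\Delta_j$. With (9) we find
$$(\gamma/3)^nC_2^{\,j}\le\Delta_j\le C\theta_j^{n^2}\le C\theta_0^{n^2}C_1^{n^2j},$$
that is, $2^j\le C\theta_0^{n^2}$. So the length of the run is bounded by a polynomial in $\theta_0$, and (9) completes the proof of (a).

*Proof of (b).* Let $n$ be the order of $Q_c$. In real Jordan coordinates $Q_c=\mathsf J+\mathsf N$, where $\mathsf J$ is skew-symmetric, $\mathsf N$ is an upper block shift, and the two commute. Let $\Sigma_\tau$ be the diagonal matrix which multiplies the positions of each Jordan chain by $\dots,\tau^{-2},\tau^{-1},1$. Then
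$$\|\Sigma_\tau\|\le1,\qquad\Sigma_\tau e^{Q_c\tau s}=e^{\mathsf J\tau s}e^{\mathsf Ns}\Sigma_\tau .$$
As $\tau\to\infty$, the matrix $\Sigma_\tau$ tends to the projection $\Sigma_\infty$ onto the last positions of the chains. Put
$$E_\tau(s)=\Sigma_\tau e^{Q_c\tau s}B_c,\qquad W_\tau=\int_0^1s(1-s)E_\tau(s)E_\tau(s)^\top ds .$$
Let $\Pi_\omega$ be the orthogonal eigenprojection of $\mathsf J$ for the eigenvalue ${\rm i}\omega$. By the Riemann–Lebesgue lemma, $W_\tau$ tends to a matrix $W_\infty$ with
$$b^*W_\infty b=\sum_\omega\int_0^1s(1-s)\,\|b^*\Pi_\omega e^{\mathsf Ns}\Sigma_\infty B_c\|^2ds .$$
Suppose that this vanishes while $b^*\Pi_\omega\ne0$ for some $\omega$. Let $l^*$ be the last nonzero term of the sequence $b^*\Pi_\omega\mathsf N^i$. Then $l^*Q_c={\rm i}\omega l^*$ and $l^*B_c=l^*\Sigma_\infty B_c=0$, contradicting controllability. Hence $W_\infty$ is positive definite.

Consequently there is $\beta>0$ such that, for all large $\tau$,
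$$V^\circ(s)=\beta s(1-s)E_\tau(1-s)^\top W_\tau^{-1}$$
has norm at most $\frac12$ on $[0,1]$. Put $\mu_0=\beta\gamma_n/12$ and $T^\circ=(\beta\tau)^{-1}\Sigma_\tau$. Then
$$\|T^\circ e^{Q_c\tau}(T^\circ)^{-1}\|<3,\qquad T^\circ\!\int_0^\tau e^{Q_c(\tau-s)}B_cV^\circ(s/\tau)\,ds=I,\qquad\mu_0\!\int_0^\tau\|T^\circ e^{Q_cs}\|\,ds<\frac{\gamma_n}4 .$$

By observability there is a continuous $G^\circ$ with $\int_0^1G^\circ(s)C_ce^{-Q_cs}ds=I$. For $s\in[0,1]$, the difference $z(t-s)-C_ce^{-Q_cs}\xi(t)$ is bounded by a constant $D''$ independent of the sampler. Fix $\tau$ so large that $\|T^\circ G^\circ\|_\infty D''<\gamma_n/12$.

Now approximate $T^\circ G^\circ$ and $V^\circ$ uniformly by polynomials $G$ and $V$ which form a sampler. If the approximation is close enough, then $T=\int_0^1G(s)C_ce^{-Q_cs}ds$ is invertible and $F=Te^{Q_c\tau}T^{-1}$ lies in $\mathcal F_n$. Moreover,
$$w_k=T\xi(s_0+k\tau)+\nu_k,\qquad\|\nu_k\|\le\gamma_n/12 .$$
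The residual $w_{k+1}-Fw_k-c_k$ is the sum of $\nu_{k+1}-F\nu_k$, the response to $f$, and the approximation error in the response to $c_k$. For a close enough approximation each of these has norm at most $\gamma_n/3$. Part (a) then bounds $w_k$, and hence $\xi$ at the sampling times. Variation of constants bounds $\xi$, and thus $z$, in between. ∎

### 3.4. The complete controller

The input is always given by (4), so it remains to define $g$ and $\rho$. Whenever several choices are possible, a fixed selection is used.

**Probing.** On $[0,\delta]$ put $g=y(0)+\pi$ and $\rho=\bar\rho$. At time $\delta$, compute $\hat\vartheta$ and the state $\hat\zeta_\delta$ of this model.

**Gains.** Let $\hat K$ and $\hat L^\top$ be the linear-quadratic gains with identity weights for $(\hat Q,\hat P)$ and $(\hat Q^\top,\hat H^\top)$. Thus $\hat Q+\hat P\hat K$ and $\hat Q+\hat L\hat H$ are Hurwitz. On the set of minimal models these gains exist and depend continuously on the model [15]. By the separation principle,
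$$\hat{\mathcal A}=\begin{bmatrix}\hat Q&\hat P\hat K\\-\hat L\hat H&\hat Q+\hat L\hat H+\hat P\hat K\end{bmatrix}$$
is Hurwitz. Solve $\hat{\mathcal A}^\top W+W\hat{\mathcal A}=-I$ and put
$$M=2+\|\hat P\|+\|\hat K\|+\|\hat L\|+4\|W\|+\big(\|W\|\|W^{-1}\|\big)^{1/2},\qquad a=\frac\varepsilon{96M^4}.$$

**Plans.** A *plan* is a pair $(\bar y,\bar h)\in\mathcal W^{1,\infty}\times\mathcal L^\infty$ on $[\delta,\infty)$ with $\|\bar y-y_{\rm ref}\|\le\psi-\varepsilon/2$. It is *$N$-admissible* if there is a locally absolutely continuous *witness* $\bar\zeta$ with
$$\|\bar\zeta\|_\infty\le N,\qquad\|\dot{\bar\zeta}-\hat Q\bar\zeta-\hat P\bar y\|_\infty\le a,\qquad\|\bar h-\hat H\bar\zeta\|_\infty\le a.\tag{10}$$
The *initial plan* is an $N_0$-admissible plan with $\bar y(\delta)=y(0)$ and $\|\bar\zeta(\delta)-\hat\zeta_\delta\|\le a$, where $N_0\in\mathbb N$ is as small as possible. If the gains or this plan do not exist, $g$ and $\rho$ are kept constant. This will not happen under the hypotheses of the theorem.

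**Library.** For $k\in\mathbb N_0$ and $N\in\mathbb N$, consider all triples $(A',B',C')$ of order $k$, with $m$ inputs and $m_h$ outputs, which have the following property: for some $\bar y\in\mathcal W^{1,\infty}$ with $\|\bar y-y_{\rm ref}\|\le\psi-\varepsilon$, the equation $\dot{\bar x}=A'\bar x+B'\bar y$ has a solution with $\|\bar x\|_\infty\le N$. Choose a countable dense subset of these triples, and for each member choose one plan $(\bar y,C'\bar x)$. The *library* is the union of these plans over all $k$ and $N$. Fix a list in which every pair of a library plan and a sampler occurs infinitely often. This list depends only on (3).

**Command.** For $t\ge\delta$ put
$$
\boxed{\begin{aligned}
\dot\chi&=(\hat Q+\hat L\hat H)\chi+\hat P(y-\bar y)-\hat L(h-\bar h),\qquad\chi(\delta)=0,\\
g&=\bar y+\hat K\chi+av .
\end{aligned}}\tag{11}
$$
In addition, the filter $(\frac d{dt}+1)^rz=u$ runs from time $0$ with zero initial state. We write $Z(t)=\max_{[0,t]}\|z\|$.

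On $[\delta,t_1]$, where $t_1=\delta+a$, use the initial plan and $v=0$, and decrease $\rho$ linearly to $a\bar\rho$. Stage $j\ge1$ begins at time $t_j$. With $N_j=N_0+j$ and $T_j=2N_j/a$, it has three parts.

1. *Transition,* of length $T_j$, with $v=0$. The new plan is the $j$-th plan of the list if that plan is $j$-admissible, and the old plan otherwise. Use the convex combination of the old and the new plan which gives the new one the weight $(t-t_j)/T_j$. Move $\rho$ linearly to $a\bar\rho/j$. The new plan and this width are kept for the rest of the stage.
2. *Waiting,* with $v=0$, until $s_j=t_j+2T_j$.
3. *Sampling.* Generate $v$ by the $j$-th sampler of the list, started at $s_j$. The stage ends at the first sampling time $t_{j+1}$ with $Z(t_{j+1})>(2+Z(s_j))^j$, if there is one.

We can now state the main result.

**Theorem 3.6.** *Construct the above controller from the data (3). Let the system (1) and its initial value satisfy (B1)–(B3). Then for every $D>0$ there is $\mu>0$ such that, for all disturbances with*
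$$\|(d_r,d_s)\|_\infty\le D,\qquad\|(d_c,d_\zeta,d_h)\|_\infty\le\mu,$$
*the closed loop has a unique global solution, and:*

1. *only finitely many stages occur, and $x,u,\chi,z,k_0,\dots,k_{r-1}$ are bounded;*
2. *$\|y(t)-y_{\rm ref}(t)\|\le\psi(t)-\varepsilon/4$ for all $t\ge0$.*

*The number $\mu$ may depend on the system, its initial value and the data (3). If $\sigma(Q)\subseteq\mathbb C_+$, it can be chosen independently of $D$.*

*Proof.* We write $o(1)$ for quantities which tend to zero as $\mu\to0$, uniformly in the disturbances and in $D$. Let $K_*,\mathcal A_*,M_*,a_*$ be the values of $\hat K,\hat{\mathcal A},M,a$ for the true model.

*Step 1: The probing interval.* On $[0,\delta]$, as long as the solution exists, $\|y-g\|<\bar\rho$ and so $\eta$ is bounded. By Lemma 3.1 the solution exists on the whole interval. It satisfies $y\in\mathcal B$, which gives assertion 2 there.

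An orthogonal change of the coordinates of $\hat\vartheta$, $\chi$ and the witnesses affects neither $M$, $a$ and $g$ nor the admissibility of a plan. By Lemma 3.4 we may therefore assume that
$$\hat\vartheta=\vartheta+o(1),\qquad\hat\zeta_\delta=\zeta(\delta)+o(1).$$
For small $\mu$ the gains exist, $M\le2M_*$ and $a\ge a_*/2$. Let $\bar y$ be the continuation from Lemma 3.3 and $\bar\zeta$ the corresponding undisturbed state. For small $\mu$, the pair $(\bar y,H\bar\zeta)$ meets the requirements for an initial plan. So the initial plan exists, and $N_0$ is bounded independently of the disturbances.

*Step 2: Existence and uniqueness.* A bounded time interval contains only finitely many decision times, and $g$ and $\rho$ are continuous across them. In between, the right-hand side is measurable in time and locally Lipschitz in the state. Since $\|y-g\|<\bar\rho$, the pair $(\eta,\chi)$ solves a linear system with locally bounded forcing. Hence $\eta$, $g$ and $\dot g$ are bounded on bounded intervals. By Lemma 3.1, the unique maximal solution is global.

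*Step 3: The funnel is respected.* Fix $J\in\mathbb N$. We show that, for small $\mu$, assertion 2 holds during all stages $j\le J$.

Combine the witnesses with the same weights as the plans, and call the result $\bar\zeta$. Up to the end of stage $j$ we have $\|\bar\zeta\|\le N_j$. A transition adds at most $2N_j/T_j=a$ to the second quantity in (10). For small $\mu$,
$$\big(\|\hat Q-Q\|+\|\hat H-H\|\big)\|\bar\zeta\|+\|\hat P-P\|\,\|\bar y\|\le a\quad\text{up to the end of stage }J.\tag{12}$$
Hence $\Delta_1=\dot{\bar\zeta}-Q\bar\zeta-P\bar y$ and $\Delta_2=\bar h-H\bar\zeta$ satisfy $\|\Delta_1\|\le3a$ and $\|\Delta_2\|\le2a$.

With $X=(\zeta-\bar\zeta,\chi)$ and $\tilde v=av+y-g$, equations (2) and (11) give
$$
\dot X=\mathcal AX+\begin{pmatrix}P\tilde v+d_\zeta-\Delta_1\\\hat P\tilde v-\hat L(d_h-\Delta_2)\end{pmatrix},\qquad
\mathcal A=\begin{bmatrix}Q&P\hat K\\-\hat LH&\hat Q+\hat L\hat H+\hat P\hat K\end{bmatrix}.\tag{13}
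$$
Since $\mathcal A=\hat{\mathcal A}+o(1)$, we have $\mathcal A^\top W+W\mathcal A\le-\frac12I$ for small $\mu$, and so $\|e^{\mathcal At}\|\le Me^{-t/M}$. We may also assume that $\|P\|\le M$, $\mu\le a$ and $\|X(\delta)\|\le2a$.

For $t\ge t_1$ we have $\|\tilde v\|\le2a$, so the forcing in (13) is at most $7Ma+4a\le9Ma$. On the interval $[\delta,t_1]$, which has length $a$, it is larger by at most $2M$. Therefore
$$\|X\|\le2Ma+9M^3a+2M^2a\le11M^3a\le1,\tag{14}$$
and
$$\|y-\bar y\|\le M\|X\|+a+\bar\rho\le12M^4a+\varepsilon/8=\varepsilon/4 .$$
Convex combinations of plans satisfy $\|\bar y-y_{\rm ref}\|\le\psi-\varepsilon/2$, so the claim follows.

Only (12) makes $\mu$ depend on $J$. If $\sigma(Q)\subseteq\mathbb C_+$, then for small $\mu$ every witness satisfies
$$\|\bar\zeta\|_\infty\le\big(\|\hat P\|\|\bar y\|_\infty+a\big)\int_0^\infty\|e^{-\hat Qs}\|\,ds .$$
The right-hand side is uniformly bounded, so in this case $\mu$ is independent of $J$.

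*Step 4: The filter reveals $\eta_c$.* Solve the first equation of (1) for $u$ and apply the filter. The transfer functions $s^i/(s+1)^r$, $i\le r$, are proper and stable. For the term containing $\eta_c$, use $r$ times the identity
$$\Big(\frac d{dt}+1\Big)(I+Q_c)^{-1}\eta_c=\eta_c+(I+Q_c)^{-1}(E_c\zeta+P_cy+d_c).$$
With $C_c=-\Gamma^{-1}S_c(I+Q_c)^{-r}$, it follows that $z-C_c\eta_c$ is the output of an exponentially stable linear system driven by $y$, $\zeta$ and the disturbances. Thus, for $\mu\le1$ and as long as assertion 2 holds,
$$\|z(t)-C_c\eta_c(t)\|\le C_D\Big(1+\sup_{s\le t}e^{-\lambda(t-s)}\|\zeta(s)\|\Big).\tag{15}$$
Here $\lambda\in(0,1/(2M_*)]$ depends only on the system, and $C_D$ depends only on the system, $x^0$, $D$ and (3). By (B1), the pair $(C_c,Q_c)$ is observable.

*Step 5: A stage which is never left.* By (B3), the triple $(\mathbf Q,\mathbf P,[0,H])$ has the property used to define the library, for some $N$. So for every $\varepsilon'\in(0,a_*/4]$ there are a library plan $(y^\sharp,h^\sharp)$ and a function $x^\sharp=(\eta^\sharp,\zeta^\sharp)$ with
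$$\|x^\sharp\|_\infty\le N,\qquad\|\dot x^\sharp-\mathbf Qx^\sharp-\mathbf Py^\sharp\|_\infty\le\varepsilon',\qquad\|h^\sharp-H\zeta^\sharp\|_\infty\le\varepsilon'.$$
For small $\mu$ this plan is $N$-admissible.

Suppose that it is listed at an index $J\ge N$, that Step 3 applies to this $J$, and that stage $J$ is reached. After the transition, which ends at $t'=t_J+T_J$, the vector $X^\sharp=(\zeta-\zeta^\sharp,\chi)$ solves (13) with $\|\Delta_1\|,\|\Delta_2\|\le\varepsilon'\le a$. By (14) we have $\|X^\sharp(t')\|\le3N_J$. For the rest of the stage, therefore,
$$\|X^\sharp(t)\|\le1+6M_*N_Je^{-\lambda(t-t')}.$$
For $t\ge s_J-1$ we have $t-t'\ge N_J$, and so $N_Je^{-\lambda(t-t')}\le1/\lambda$. Also, $\|\zeta\|\le N_J+1$ on $[\delta,t']$, and $\zeta$ is uniformly bounded on $[0,\delta]$. With (15) we obtain, from time $s_J-1$ until the end of the stage,
$$\|X^\sharp\|\le1+6M_*/\lambda,\qquad\|z-C_c\eta_c\|\le C_D',\tag{16}$$
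where $C_D'$ is independent of $J$, $\varepsilon'$ and $\mu$.

On the same interval $\|y-g\|\le1/J$. With $\tilde\eta=\eta_c-\eta^\sharp$, this gives
$$
\begin{aligned}
\dot{\tilde\eta}&=Q_c\tilde\eta+[E_c,\ P_cK_*]X^\sharp+a_*P_cv+f_1,\\
\dot X^\sharp&=\mathcal A_*X^\sharp+a_*\begin{bmatrix}P\\P\end{bmatrix}v+f_2,
\end{aligned}\tag{17}
$$
where $\|f_1\|+\|f_2\|\le C_0(\varepsilon'+1/J)+o(1)$ and $C_0$ depends only on the system. Here the first bound in (16) was used to replace estimated matrices by true ones.

The spectra of $Q_c$ and $\mathcal A_*$ are disjoint, so $Q_c\Xi-\Xi\mathcal A_*=[E_c,\ P_cK_*]$ has a solution $\Xi$. Then $\xi=\tilde\eta+\Xi X^\sharp$ satisfies
$$\dot\xi=Q_c\xi+B_cv+f_1+\Xi f_2,\qquad B_c=a_*\Big(P_c+\Xi\begin{bmatrix}P\\P\end{bmatrix}\Big).$$
The pair $(Q_c,B_c)$ is controllable. Indeed, for $f_1=0$ and $f_2=0$, the subspace on which the two components of $X^\sharp$ agree is invariant under (17). The system induced on it is the controllable pair $(\mathbf Q+\mathbf P[0,K_*],\,a_*\mathbf P)$, and $\xi$ takes all values on this subspace. Finally, (16) gives $\|z-C_c\xi\|\le D'$ with $D'$ independent of $J$, $\varepsilon'$ and $\mu$.

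We now fix the constants in the following order.

- Take $\mu_0$ from Lemma 3.5(b). Choose $\varepsilon'$ with $4(1+\|\Xi\|)C_0\varepsilon'\le\mu_0$, and a corresponding library plan.
- Take the sampler and the constants $C,p$ which Lemma 3.5(b) provides for $D'$.
- Choose an index $J\ge\max\{N,1/\varepsilon'\}$ at which this plan and this sampler are listed, so large that $C(1+s)^p\le(2+s)^J$ for all $s\ge0$.
- Choose $\mu$ so small that the preceding requirements hold, including Step 3 for this $J$, and that $\|f_1+\Xi f_2\|\le\mu_0$.

If stage $J$ is reached, Lemma 3.5(b) gives $Z(t)\le(2+Z(s_J))^J$ throughout it, so the stage never ends. If $\eta_c$ is void, the same follows directly from (16) once $2^J\ge C_D'$. Thus at most $J$ stages occur, and Step 3 proves assertion 2.

The bound $D$ enters the choice of $\mu$ only through the index $J$ in (12). By the end of Step 3, this proves the last claim of the theorem.

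*Step 6: Boundedness.* The output is bounded, and so are $\zeta$ and $\chi$ by (14). Hence $\eta_s$ is bounded. Since the last stage never ends, $z$ is bounded, and by (15) so is $C_c\eta_c$. Choose $L_c$ with $Q_c+L_cC_c$ Hurwitz. Then $\dot\eta_c-(Q_c+L_cC_c)\eta_c$ is bounded, and therefore $\eta_c$ is bounded.

As there are only finitely many stages, $g,\rho\in\mathcal W^{1,\infty}$ and $\inf\rho>0$. Lemma 3.1 with $\omega=\infty$ completes the proof. ∎

**Remark 3.7.** If $\eta_c$ is known to be void, as in the setting of [2], then the filter, the library and the stages can be dropped. One keeps the initial plan, with $v=0$ and $\rho=a\bar\rho$, for all $t\ge t_1$. Steps 1–3 and Lemma 3.1 then give boundedness and the error bound, with $\mu$ independent of $D$.

## 4. Necessity of the sensor and of the spectral bound

In this section a controller is any causal law generating $u$ from $y,\dots,y^{(r-1)},h$. We say that it *succeeds* if closed-loop solutions exist, each of them extends to $\mathbb R_{\ge0}$, and every global solution has bounded state and satisfies $\|e\|\le\psi$.

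**Proposition 4.1.** *Suppose that in (1) some eigenvalue of $Q_\eta$ in $\mathbb C_+$ has an eigenvector in $\ker H_\eta$. Then no controller, even one which knows all system matrices, succeeds for all $x^0$ in a nonempty open set and all bounded $d_r$, with $d_\eta=0$ and $d_h=0$.*

*Proof.* Let $\Pi$ be the spectral projection of $Q_\eta$ belonging to $\mathbb C_+$. Along any solution with bounded state and $\|e\|\le\psi$,
$$\|\Pi\eta(t)\|\le c:=\big(\|y_{\rm ref}\|_\infty+\|\psi\|_\infty\big)\int_0^\infty\|e^{-Q_\eta s}\Pi P_\eta\|\,ds .$$
Suppose that a controller as described exists. Let $(y,\eta,u)$ be a closed-loop solution with $d_r=0$ which starts in the open set. Take a small $b\ne0$ in the real span of the real and imaginary parts of the eigenvector. Then $H_\eta e^{Q_\eta t}b=0$ and $\Pi b=b$.

Replace $\eta(0)$ by $\eta(0)+b$, and put $d_r(t)=-Se^{Q_\eta t}b$ on $[0,T]$ and $d_r=0$ afterwards. This disturbance is bounded. On $[0,T]$, the triple $(y,\eta+e^{Q_\eta t}b,u)$ solves (1) and produces the same measurements as before, so it is a closed-loop solution. Success in both cases gives $\|e^{Q_\eta T}b\|\le2c$, which is false for large $T$. ∎

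For the spectral bound, let $y_{\rm ref}=0$, $\psi=1$ and $\varepsilon=\frac12$. For $\lambda,c>0$ consider
$$\dot y=u,\qquad\dot\zeta=\lambda\zeta+\lambda cy,\qquad h=\zeta,\qquad y(0)=\tfrac12,\quad\zeta(0)=0.\tag{18}$$
All these systems satisfy (B1). They also satisfy (B3), with $y^*(t)=\frac32e^{-2\lambda t}-e^{-\lambda t}$, because $|y^*|\le\frac12$ and $\int_0^\infty e^{-\lambda t}y^*(t)\,dt=0$.

Call a controller *locally bounded at the initial data* if there is $c\in(0,\frac14]$ such that $|u(t)|\le1/c$ as long as $t\le c$ and both $y$ and $h$ have stayed within distance $c$ of their initial values. This includes every finite-dimensional dynamic feedback whose defining maps are continuous at the initial data.

**Proposition 4.2.** *No controller which is locally bounded at the initial data succeeds for all systems (18).*

*Proof.* In (18) take the constant $c$ from the definition. Success implies
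$$|\zeta(t)|=\Big|\int_0^\infty\lambda c\,e^{-\lambda s}y(t+s)\,ds\Big|\le c\quad\text{for all }t\ge0.$$
Local boundedness then gives $|y-\frac12|\le c$, and hence $y\ge\frac14$, on $[0,c^2]$. Thus $\zeta(c^2)\ge c(e^{\lambda c^2}-1)/4$, which exceeds $c$ for large $\lambda$. ∎

Some restriction on the size of $d_\zeta$ is unavoidable as well. In (18), a constant disturbance $d_\zeta>\lambda c$ makes $\zeta$ unbounded for every output in the funnel.

## 5. Example

Consider
$$\dot y=\eta_c+\zeta+\Gamma u+d_r,\qquad\dot\eta_c=P_cy+d_c,\qquad\dot\zeta=\lambda\zeta+Py+d_\zeta,\qquad h=H\zeta+d_h,$$
where the nonzero scalars $\Gamma,P_c,P,H$ and the number $\lambda\in(0,\Lambda]$ are unknown. The zeros are $0$ and $\lambda$, and (B1) and (B2) hold with $q=1$. Let $y_{\rm ref}(t)=\frac1{10}+\sin t$, $\psi=\frac14$ and $\varepsilon=\frac1{20}$. The reference resonates with the zero at the origin, so (A2) of [2] fails even if all parameters are known.

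Let $y(0)=0$, let $\eta_c(0)$ be arbitrary, and let
$$\zeta(0)=-P\Big(\frac1{1+\lambda^2}+\frac{2b}{3\lambda}\Big),\qquad|b|\le\frac1{10}.$$
The output $y^*(t)=\sin t+4b(e^{-\lambda t}-e^{-2\lambda t})$ satisfies $|y^*-y_{\rm ref}|\le\frac15$. It has a bounded primitive, and $\zeta(0)+P\int_0^\infty e^{-\lambda t}y^*(t)\,dt=0$. Hence both internal states and the corresponding input are bounded, and (B3) holds.

By Theorem 3.6, one controller achieves $|e|\le\frac{19}{80}$ with bounded state and input for this entire family. This holds for every bounded $d_r$, provided that $d_c$, $d_\zeta$ and $d_h$ stay below a positive level depending on the plant and its initial value.

## 6. Conclusion

For linear systems satisfying (B1), tracking with prescribed performance does not require a model of the unstable internal dynamics. Given the order of the measured block and a bound on its spectral radius, one controller solves every instance that is solvable in open loop with margin $\varepsilon$. It also tolerates small disturbances of the unstable modes. The sensor must detect all zeros in the open right half-plane, whereas detectable zeros on the imaginary axis can be handled through the input signal.

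The design uses the entire future reference and selects plans on an infinite horizon. We have given no algorithm for this selection and no explicit bounds for $\mu$ or for the input. Whether the order $q$ must be known exactly is left open.
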